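# Capacity thresholds and the limits of preprocessing for random Euclidean facility location with closest assignments

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *single-source capacitated facility location problem with customer preferences (SSCFLPCP)*, closing an overloaded facility may overload others. An instance can therefore be infeasible although its total capacity is ample. We ask how much capacity a typical instance needs and how many allocation variables preprocessing can remove.

We consider $n$ potential facilities of common capacity $Q$ and $m\ge n$ unit-demand customers, placed independently and uniformly in a cube of fixed dimension $d\ge2$. Every customer uses the closest open facility. First, we prove that the least feasible capacity is, with high probability,
$$\Theta\Big(\frac mn(\ln n)^{2/(d+1)}+\frac{\ln n}{\ln\ln n}\Big).$$
In the plane, this is asymptotically less than the capacity needed to open all facilities. Afterwards, we let $Q$ exceed this threshold by a sufficiently large constant factor or more, and write $\kappa=Qn/m$. With high probability, every customer is served by at least a constant times $\min\{n,\kappa^{(d+1)/2}\}$ different facilities across the feasible solutions. Finally, we show that the implied-demand preprocessing of Büsing, Leitner and Wrede leaves $O(\kappa^{(d+1)/2})$ facilities per customer in expectation. For $d\ge3$, this excludes a vanishing fraction of customers near the boundary. On these planar instances, the method is thus optimal up to a constant factor among all variable-fixing rules that preserve every feasible solution.

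**Keywords:** facility location, closest assignments, preprocessing, probabilistic analysis, Voronoi diagrams

## 1 Introduction

In capacitated facility location, a planner opens facilities and distributes demand among them. When customers choose for themselves, the planner controls only the first of these decisions. A facility that attracts too much demand even when all others are open has to be closed. Its customers then move on and may overload the next facility.

Büsing et al. (2024b) build two preprocessing methods for the SSCFLPCP on this interplay. Method *CloseViolatedFacs* repeatedly closes overloaded facilities. Method *ImplDem* forbids an assignment if it implies too much further demand at the same facility. In their study, closest assignments make one benchmark instance infeasible, and *ImplDem* fixes more than half of the allocation variables in nearly all the others. This raises a quantitative question. *At which capacity do the closings stop before they consume a typical instance, and how much of the formulation do the two methods leave?*

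We answer it for $n$ facilities of capacity $Q$ and $m\ge n$ unit-demand customers, all uniformly distributed in a cube of fixed dimension $d\ge2$, under closest assignments. Let $\lambda=m/n$, and let $\kappa=Q/\lambda$ be the ratio of total capacity to total demand. Our contributions are as follows.

- We show that the least feasible capacity has, with high probability, the order $\tau=\lambda(\ln n)^{2/(d+1)}+\ln n/\ln\ln n$ (Theorem 2). In the plane, opening everything needs a capacity of order at least $\lambda\ln n$. Hence, closing facilities lowers the maximum load by an unbounded factor.
- For $Q$ at least a large constant times $\tau$, we show that with high probability it takes $\Theta(\min\{n,\kappa^{(d+1)/2}\})$ deleted sites to make the instance infeasible (Theorem 1 and Corollary 1).
- In the same range, we show that with high probability every customer has at least this order of feasible assignments (Theorem 3).
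- For $\kappa\ge1$, we show that *ImplDem* leaves $O(\kappa^{(d+1)/2})$ assignments per customer in expectation. This holds for all customers if $d=2$, and outside a thin boundary layer if $d\ge3$ (Theorem 4).

The exponents have a common source. The middle of a round region of volume $k$ without open facilities is shared by about $k^{(d-1)/(d+1)}$ facilities, each receiving volume about $k^{2/(d+1)}$. The main difficulty is to prove that a sequence of overloads is not substantially more likely to create such a region than chance alone.

Section 2 discusses related work and Section 3 defines the model. Section 4 analyses iterated closings, Section 5 derives the threshold, and Section 6 treats allocation variables. Two technical proofs are given in the Appendix.

## 2 Related work

Customer preferences in facility location go back to Hanjoul and Peeters (1987). Cánovas et al. (2007) derive implications between allocation variables for the uncapacitated problem, which Büsing et al. (2024b) combine with capacities. Büsing et al. (2024a) study the worst-case complexity of the SSCFLPCP, and Büsing et al. (2025) give a combinatorial branch-and-bound algorithm for strict preferences.

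The closest threshold result we know concerns fair division. For $Q=1$ and strict preferences, feasible solutions are envy-free assignments. Gan et al. (2019) compute them by deleting overdemanded items. For independent uniformly random rankings, Manurangsi and Suksompong (2021) show that they appear at $n/m=e$. Euclidean rankings are strongly correlated, and our results show that, for $m\ge n$, no constant ratio of capacity to demand suffices for them.

The largest Voronoi cell of $n$ random points in the plane exceeds the average by a factor of order $\ln n$, see Byers et al. (2004) and Har-Peled (2026). The former authors reduce the resulting imbalance by giving each customer two random choices. Conroy et al. (2026) study balanced Voronoi partitions whose centres are selected among the points to be served. Cascades started by a rare local defect are familiar from fibre bundles (Pradhan et al., 2010) and bootstrap percolation (Aizenman and Lebowitz, 1988).

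Several ingredients of our proofs are classical. Inversion links Voronoi diagrams to convex hulls (Brown, 1979). Bárány (1999, 2001) estimates the probability that random points are in convex position, and the exponent $2/(d+1)$ also governs the number of convex layers (Dalal, 2004). Our count of chains is modelled on the first-moment bound for increasing subsequences (Hammersley, 1972). Our random test points are in the spirit of Haussler and Welzl (1987).

We are not aware of earlier results on the feasibility threshold of random Euclidean instances, or of a guarantee on the number of variables fixed by *ImplDem*.

## 3 Problem definition, notation, and the random model

**Definition 1** (Random Instance). *Fix $d\ge2$ and let $\Omega=[0,n^{1/d}]^d$. The set $J$ of $n$ facilities and the set $I$ of $m\ge n$ customers consist of independent uniform points of $\Omega$. Each customer has demand one and prefers closer facilities. Each facility has capacity $Q\in\mathbb N$.*

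Almost surely, all preferences are strict and no $d+1$ customers lie on a hyperplane. For $j\in F\subseteq J$, the *cell* of $j$ is the convex set
$$V(j,F)=\{z\in\Omega:\ |z-j|\le|z-p|\text{ for all }p\in F\}.$$
The *load* of $j$ is the number of customers in its cell, and $j$ is *overloaded* if its load exceeds $Q$. A non-empty set $F$ is *feasible* if none of its members is overloaded. We denote by $Q^*$ the least capacity for which a feasible set exists. Allocation variable $x_{ij}$ is *usable* if customer $i$ is served by $j$ in some feasible set. Costs play no role in these notions.

The two methods of Büsing et al. (2024b) now read as follows. *CloseViolatedFacs* starts from $F=J$ and closes overloaded facilities as long as there are any. For *ImplDem*, let $J^<_{ij}$ be the set of facilities closer to $i$ than $j$. The customers implied from $i$ at $j$ are those in $V(j,J\setminus J^<_{ij})$, and $x_{ij}$ is fixed to zero if there are more than $Q$ of them.

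The following observation is not new, cf. Gan et al. (2019) and Büsing et al. (2024a).

**Proposition 1.** *An instance is infeasible if and only if CloseViolatedFacs closes all facilities.*

*Proof.* If $F$ is feasible and $j\in F\subseteq G$, then $V(j,G)\subseteq V(j,F)$. Thus, no member of $F$ is ever closed. Conversely, if the method stops at a non-empty set, this set is feasible. □

**Notation** We write
$$\lambda=\frac mn,\qquad \kappa=\frac Q\lambda,\qquad \tau=\lambda(\ln n)^{2/(d+1)}+\frac{\ln n}{\ln\ln n}.$$
All constants are positive and depend only on $d$. The values of $c$ and $C$ may change between occurrences. We assume that $n$ is large, and *with high probability (w.h.p.)* refers to $n\to\infty$, where $m$ and $Q$ may depend on $n$. The open ball with centre $z$ and radius $r$ is $\mathbb B(z,r)$.

We use two standard bounds. First, a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$ (Chernoff). Second, consider a property of tuples of independent points, and suppose that at most $\beta$ tuples have it in expectation. Then $P$ pairwise disjoint such tuples exist with probability at most $\beta^P$, since disjoint tuples are independent.

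Uniform demands and capacities are a convenience. For fixed $\Delta$, an instance with demands in $[1,\Delta]$ and capacities in $[Q,\Delta Q]$ lies between the unit-demand instances with capacities $\lfloor Q/\Delta\rfloor$ and $\lceil\Delta Q\rceil$. Our bounds carry over by monotonicity, with constants depending on $\Delta$.

## 4 Iterated closing of facilities

In this section, we show that closings die out if $Q$ is a large multiple of $\tau$. For later use, we also allow closings that are not caused by overload.

**Definition 2** (Closing Sequence). *A closing sequence starts from $J$ and closes one open facility per step. The cell of a step is the cell of this facility just before it is closed. A step is* forced *if its cell contains more than $Q$ customers, and* voluntary *otherwise.*

We will tile $\Omega$ with congruent cubes of volume $k$, called *blocks*. For a block $B$, let $B^+$ be the concentric cube enlarged by the factor $1+2\sqrt d$. While every block contains an open facility, each point of $\Omega$ has one within distance $\sqrt d\,k^{1/d}$. In this case, the cells of all open facilities in $B$ lie in $B^+$.

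### 4.1 Chains

Suppose that one point lies well inside the cells of many steps. Then the closed facilities form the following pattern.

**Definition 3** (Chain). *Let $z\in B^+$ and $a>0$. Points $p_1,\dots,p_\ell\in B^+$ form a $(z,a)$-chain if, for every $t$, there is an ellipsoid with centre $z$ and volume $a$ whose points are at least as close to $p_t$ as to every $p_s$ with $s>t$.*

The ellipsoid may change its shape from step to step. Lemma 1 shows that long chains are rare nevertheless.

**Lemma 1.** *Let $b=d^2$ and $q\ge2$. The set of $(z,a)$-chains with $qb+1$ points has Lebesgue measure at most*
$$(Ck)^{b+1}\Big(\frac{Ck^2}{a\,q^d}\Big)^{b(q-1)}.$$

*Proof.* Let $\rho\le Ck^{1/d}$ be the diameter of $B^+$. Set $g_t=|p_t-z|^2\in[0,\rho^2]$ and $u_t=p_{t+1}-p_t$. Write the ellipsoid of $p_t$ as $\{z+Ex:|x|\le1\}$, so that $|\det E|\ge ca$. Expanding $|z+Ex-p_t|^2\le|z+Ex-p_s|^2$ and maximising over $x$ yields
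$$2|E^{\mathsf T}(p_s-p_t)|\le g_s-g_t\qquad\forall s>t.$$
Hence, the sequence $(g_t)$ is non-decreasing, and $|E^{\mathsf T}u_r|\le g_s-g_t$ for $t\le r<s$. By Hadamard's inequality,
$$|\det(u_{r_1},\dots,u_{r_d})|\le C(g_s-g_t)^d/a\qquad\text{whenever }t\le r_1,\dots,r_d<s.\tag{1}$$

Split the vectors $u_t$ into $q$ consecutive groups of size $b$. For group $h$, define
$$\alpha_h=\big\lfloor q\,(g_{hb+1}-g_{(h-1)b+1})/\rho^2\big\rfloor+1.$$
These positive integers sum to at most $2q$, so there are at most $4^q$ possibilities for them. In each group, choose $d$ vectors with the largest absolute determinant $\eta_h$ and call them its *basis*. There are at most $2^{bq}$ possibilities for the indices of the bases. We fix all these data and ignore the null set on which some $\eta_h$ vanishes. By (1), any $d$ vectors from groups $h$ and $h+1$ have absolute determinant at most
$$A_h=\frac Ca\Big(\frac{(\alpha_h+\alpha_{h+1})\rho^2}{q}\Big)^d.$$

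Fix the basis of a group $h<q$ and express other vectors in it by Cramer's rule. Each of the $b-d$ remaining vectors of group $h$ has coordinates in $[-1,1]$, and thus lies in a set of volume $2^d\eta_h$. Each of the $d$ basis vectors of group $h+1$ has coordinates of absolute value at most $A_h/\eta_h$, and thus lies in a set of volume $2^dA_h^d\eta_h^{1-d}$. Together, these $b$ vectors range over a set of measure at most
$$(2^d\eta_h)^{b-d}\,\big(2^dA_h^d\eta_h^{1-d}\big)^d=(2^dA_h)^b.$$
The powers of $\eta_h$ cancel because $b=d^2$.

The change of variables to $(p_1,u_1,\dots,u_{qb})$ preserves measure. We first integrate over the non-basis vectors of group $q$, then apply the last bound for $h=q-1,\dots,1$, and finally integrate over the first basis and $p_1$. The first and last stages involve $b+1$ vectors, each confined to volume $Ck$. We obtain the bound $(Ck)^{b+1}\prod_{h<q}(2^dA_h)^b$. By the inequality of arithmetic and geometric means, $\prod_{h<q}(\alpha_h+\alpha_{h+1})\le8^{q-1}$. Summing over the fixed data proves the claim. □

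We find chains by means of random test points.

**Definition 4** (Detectable Set). *Let $\nu$ be a probability measure on $B^+$, let $M\in\mathbb N$ and $a>0$. A closed convex set $V\subseteq B^+$ is $(\nu,M,a)$-detectable if the centres of the ellipsoids of volume $a$ contained in $V$ have $\nu$-measure at least $2/M$.*

**Lemma 2.** *There is a constant $K_1$ with the following property. Fix a block of volume $k\ge3$ and $(\nu,M,a)$ with*
$$k/M\ge K_1\ln k\qquad\text{and}\qquad a\,(k/M)^d\ge K_1k^2.\tag{2}$$
*With probability at least $1-2e^{-k}$ over the facilities, every closing sequence has fewer than $k/8$ steps with $(\nu,M,a)$-detectable cells.*

*Proof.* Draw test points $z_1,\dots,z_M$ from $\nu$, independently of each other and of $J$. Suppose that $J$ admits a sequence with at least $k/8$ such steps, and fix one. A test point *catches* a step if it is the centre of an ellipsoid of volume $a$ in its cell. Each detectable step is missed with probability at most $(1-2/M)^M<1/4$. By Markov's inequality, at least $k/16$ of them are caught with probability at least $1/2$.

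Assign each of these steps to one test point catching it. The facilities assigned to $z_h$, in the order of closing, form a $(z_h,a)$-chain. Let $\ell=qb+1$ be the largest number of this form with $\ell\le k/(32M)$. Cut the chains into consecutive pieces of $\ell$ points, which discards fewer than $k/32$ points. At least $P=\lceil k/(32\ell)\rceil$ disjoint chains of length $\ell$ remain.

Now fix the test points instead. For large $K_1$, we have $q\ge\max\{3,ck/M\}$, and thus $b(q-1)\ge\ell/2$. There are at most $n^\ell$ ordered tuples of $\ell$ distinct facilities, each with density at most $n^{-\ell}$. By Lemma 1 and (2), the expected number that form a chain for some test point is at most
$$M(Ck)^{b+1}\Big(\frac{Ck^2}{a\,q^d}\Big)^{b(q-1)}\le e^{\ell}\Big(\frac C{K_1}\Big)^{\ell/2}\le e^{-32\ell},$$
again for large $K_1$. Hence, $P$ disjoint such chains exist with probability at most $e^{-k}$. The event assumed at the beginning has at most twice this probability. □

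### 4.2 Overloaded cells of small volume

Cells of large volume are detected by uniform test points. However, a small cell may be overloaded because customers cluster in it. Such clusters are few, and test points can be placed inside them. Let $\gamma=e^{-11}/(5d^d)$.

**Lemma 3.** *Let $Q\ge K\tau$ for a sufficiently large constant $K$, let $v=\gamma\kappa$, and let $B$ be a block of volume $k\le v^{(d+1)/2}$. With probability at least $1-2n^{-3}$, the customers determine a probability measure $\nu$ on $B^+$ with the following property. Every closed convex set $V\subseteq B^+$ with volume at most $v$ and more than $Q$ customers is $(\nu,M,a)$-detectable for*
$$M=\lceil C(\ln\ln n)^{d+1}\rceil\qquad\text{and}\qquad a=c\sqrt v.$$

The proof is deferred to the Appendix.

### 4.3 Stability

We can now bound all forced steps at once.

**Theorem 1** (Stability). *There are constants $K$ and $c_0$ such that the following holds w.h.p. for a random instance with $Q\ge K\tau$. Every closing sequence with at most $c_0\min\{n,\kappa^{(d+1)/2}\}$ voluntary steps leaves at least one facility open.*

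*Proof.* Let $v=\gamma\kappa$, and let $\gamma'\le1$ be a small constant, chosen before $K$. Let $k$ be the largest number of the form $n/s^d$, $s\in\mathbb N$, with $k\le\gamma'v^{(d+1)/2}$. For large $K$,
$$k\ge2^{-d}\min\{n,\gamma'v^{(d+1)/2}\}\ge24\ln n.$$
Tile $\Omega$ with blocks of volume $k$ and consider a block $B$. It contains at least $k/2$ facilities with probability at least $1-n^{-3}$. We apply Lemma 2 twice.

First, consider cells $V\subseteq B^+$ of volume greater than $v$. We may assume $v<\operatorname{vol}(B^+)$, as there are none otherwise. By John's theorem (John, 1948), $V$ contains an ellipsoid $y+E$ with centre $y$ and volume at least $d^{-d}v$. For each $z\in y+E/2$, we have $z+E/2\subseteq V$. Thus, $V$ is detectable for the uniform measure on $B^+$ with
$$a=(2d)^{-d}v,\qquad M=\lceil2\operatorname{vol}(B^+)/a\rceil\le Ck/v.$$
Here, $k/M\ge cv\ge K_1\ln k$ because $v\to\infty$. Moreover, $a(k/M)^d\ge cv^{d+1}\ge K_1k^2$ if $\gamma'$ is small. Hence, (2) holds.

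Second, consider overloaded cells in $B^+$ of volume at most $v$. We condition on the customers and use $(\nu,M,a)$ from Lemma 3. Since $M\le C(\ln k)^{d+1}$, the first condition in (2) holds. Since $a\ge c(\ln n)^{1/(d+1)}$, we have $a/M^d\to\infty$. Together with $d\ge2$, this gives the second condition.

There are at most $n$ blocks. Therefore, with probability $1-O(n^{-2})$, every block $B$ contains at least $k/2$ facilities, and every closing sequence has fewer than $k/4$ forced steps with cells in $B^+$.

Suppose that a sequence with at most $k/4$ voluntary steps empties some block, and let $B$ be the first such block. Up to and including that step, the cell of every facility closed in $B$ lies in $B^+$. Thus, fewer than $k/4+k/4$ facilities of $B$ have been closed, a contradiction. □

## 5 The capacity threshold

Theorem 1 shows that a capacity of order $\tau$ suffices. For the converse, we show that only few facilities can share the middle of an empty ball, whichever facilities are opened.

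**Lemma 4.** *Fix $z\in\Omega$ and $r\ge1$, and let the $n$ facilities be independent with density at most $2/n$. With probability at least $1-\exp(-r^{d(d-1)/(d+1)})$, every $F\subseteq J$ with $r\le\operatorname{dist}(z,F)<2r$ has at most $Cr^{d(d-1)/(d+1)}$ cells meeting $\mathbb B(z,r/2)$.*

*Proof.* We first recall why the $s$-tuples in convex position in the unit ball have measure at most $(Cs^{-2/(d-1)})^s$, cf. Bárány (2001). For $0<\varepsilon\le1$, the non-empty compact convex subsets of the unit ball have an $\varepsilon$-net in the Hausdorff metric with at most $\exp(C\varepsilon^{-(d-1)/2})$ members (Bronshtein, 1976). Points in convex position all lie within distance $\varepsilon$ of the boundary of one member, a region of volume at most $C\varepsilon$. Choosing $\varepsilon=s^{-2/(d-1)}$ gives the bound.

Let $y\in V(j,F)\cap\mathbb B(z,r/2)$. Then $r\le|j-z|\le3r$. The ball $\mathbb B(y,|y-j|)$ contains no point of $F$, and it contains $z$ because $|y-j|>r/2$. The inversion $\iota(p)=r(p-z)/|p-z|^2$ therefore maps $F$ into a closed ball with $\iota(j)$ on its boundary. Hence, $\iota(j)$ is a vertex of $\operatorname{conv}\iota(F)$. The facilities to be counted thus have images in convex position in the unit ball.

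On the shell $r\le|p-z|\le3r$, the absolute Jacobian of $\iota$ is at least $(9r)^{-d}$. The expected number of $s$-sets of facilities in the shell with images in convex position is at most
$$\frac{(2(9r)^d)^s}{s!}\big(Cs^{-2/(d-1)}\big)^s\le\big(Cr^ds^{-(d+1)/(d-1)}\big)^s.$$
This is at most $e^{-s}$ for $s=\lceil C'r^{d(d-1)/(d+1)}\rceil$ with $C'$ large. □

**Definition 5** (Regular Point). *A point $z\in\Omega$ is $r_0$-regular if, for all $r\in\{r_0,2r_0,4r_0,\dots\}$ with $r\le\operatorname{diam}\Omega$,*

*(R1) the conclusion of Lemma 4 holds, and*

*(R2) the ball $\mathbb B(z,r/2)$ contains at least $\frac\lambda2\operatorname{vol}(\mathbb B(z,r/4)\cap\Omega)$ customers.*

The number in (R2) is at least $c\lambda r^d$. If $r_0\to\infty$, a fixed point satisfies (R1) w.h.p. by Lemma 4, and (R2) w.h.p. by the Chernoff bound. Dividing customers by cells shows that, for an $r_0$-regular point $z$,
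$$\text{every non-empty }F\text{ with }\operatorname{dist}(z,F)\ge r_0\text{ has a load of at least }c\lambda r_0^{2d/(d+1)}.\tag{3}$$

**Theorem 2** (Threshold). *For a random instance, $c\tau\le Q^*\le C\tau$ holds w.h.p.*

*Proof.* The upper bound follows from Proposition 1 and Theorem 1 without voluntary steps. We prove the two terms of the lower bound separately.

First, tile $\Omega$ with cubes of volume $a\in[2^{-d-1}\ln n,\frac12\ln n]$ and set $r_0=a^{1/d}/2$. Let $X$ count the cubes without facilities. Then $\mathbb EX=(n/a)(1-a/n)^n\to\infty$. The events that two cubes are empty are negatively correlated, so $\operatorname{Var}X\le\mathbb EX$. Hence, $X\ge\mathbb EX/2$ w.h.p.

Given that a particular cube is empty, the facilities are independent with density at most $2/n$. By Lemma 4, the expected number of empty cubes whose centre violates (R1) is $o(\mathbb EX)$. Thus, w.h.p. some empty cube has a centre $z$ satisfying (R1). This point depends only on the facilities, so it also satisfies (R2) w.h.p. Since $\operatorname{dist}(z,J)\ge r_0$, statement (3) yields $Q^*\ge c\lambda(\ln n)^{2/(d+1)}$.

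For the second term, we may assume $m=n$, since deleting customers does not increase $Q^*$. Tile $\Omega$ with cubes of diameter $\delta=\Theta((\ln n)^{-2d})$. If $n$ balls are thrown into $\Theta(n(\ln n)^{2d^2})$ bins, some bin w.h.p. receives at least $c\ln n/\ln\ln n$ balls (Raab and Steger, 1998). Let $z$ be the centre of a cube with this many customers, and set $r_0=\ln n$.

As $z$ is independent of the facilities, (R1) holds w.h.p. To obtain (R2), tile $\Omega$ with blocks of volume between $24\ln n$ and $24\cdot2^d\ln n$. W.h.p., each block contains at least half its expected number of customers. For $r\ge r_0$, all blocks meeting $\mathbb B(z,r/4)$ lie in $\mathbb B(z,r/2)$, and (R2) follows. Since $2d/(d+1)>1$, statement (3) shows that every $F$ with all loads at most $\ln n$ satisfies $\operatorname{dist}(z,F)<r_0$.

The probability that two facilities in $\mathbb B(z,2r_0)$ have distances to $z$ differing by at most $\delta$ is $O(r_0^{2d-1}\delta)=o(1)$. Otherwise, in each such $F$, the facility closest to $z$ is closest to every point of the chosen cube. Its load is at least $c\ln n/\ln\ln n$. □

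Statement (3) also shows that the number of voluntary steps in Theorem 1 has the right order.

**Corollary 1.** *For a random instance with $Q\ge K\tau$, the least number of facilities whose deletion makes the instance infeasible is $\Theta(\min\{n,\kappa^{(d+1)/2}\})$ w.h.p.*

*Proof.* For the lower bound, treat the deletions as voluntary steps and then run *CloseViolatedFacs*. For the upper bound, let $z$ be the centre of $\Omega$ and $r_0=C'\kappa^{(d+1)/(2d)}$, with $C'$ so large that the load in (3) exceeds $Q$. W.h.p., $z$ is $r_0$-regular and $\mathbb B(z,r_0)$ contains at most $\min\{n,Cr_0^d\}$ facilities. Deleting them leaves no feasible set. □

## 6 Fixing allocation variables

A rule that preserves all feasible solutions cannot fix a usable variable to zero. In this section, we compare this limit with the performance of *ImplDem*.

### 6.1 Usable variables

**Theorem 3.** *In a random instance with $Q\ge K\tau$, w.h.p. every customer $i$ has at least $c_0\min\{n,\kappa^{(d+1)/2}\}$ usable variables $x_{ij}$.*

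*Proof.* Assume the conclusion of Theorem 1 and let $N=\lfloor c_0\min\{n,\kappa^{(d+1)/2}\}\rfloor$. Run *CloseViolatedFacs*. Then, $N$ times, close the facility serving $i$ voluntarily and run the method again. The set of open facilities never becomes empty. We obtain $N+1$ feasible sets in which $i$ is served by pairwise different facilities. □

### 6.2 Variables left by *ImplDem*

We call a location $i\in\Omega$ *admissible* if $d=2$, or if its distance from the boundary of $\Omega$ is at least $n^{1/(d(d+1))}$. For $d\ge3$, this excludes a fraction $O(n^{-1/(d+1)})$ of the cube. The next lemma shows that the region of implied customers is rarely small. Its proof is given in the Appendix.

**Lemma 5.** *Fix an admissible location $i$ and a facility $j$ at distance $r\ge1$ from it. Let $Y=\operatorname{vol}V(j,J\setminus J^<_{ij})$. Then, over the remaining facilities, $\mathbb E[Y^{-d}]\le Cr^{-2d^2/(d+1)}$.*

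**Theorem 4** (*ImplDem*). *Consider a random instance with $\kappa\ge1$, and condition on an admissible location of customer $i$. The expected number of variables $x_{ij}$ not fixed by ImplDem is at most $C\min\{n,\kappa^{(d+1)/2}\}$.*

*Proof.* Given the facilities, the number of other customers implied from $i$ at $j$ is binomial with mean $(m-1)Y/n\ge QY/(2\kappa)$. If $Y\ge4\kappa$, this mean is at least $2Q$. In this case, $x_{ij}$ remains with probability at most $e^{-Y/(16\kappa)}$. For every value of $Y$, the probability is therefore at most $C(\kappa/Y)^d$.

Let $r_*=\kappa^{(d+1)/(2d)}\ge1$. By Lemma 5, a facility at distance $r\ge r_*$ remains with probability at most $C(r_*/r)^{2d^2/(d+1)}$. Since $2d^2/(d+1)>d$, the expected number of remaining variables is at most
$$Cr_*^d+C\int_{r_*}^\infty(r_*/r)^{2d^2/(d+1)}\,r^{d-1}\,\mathrm dr\le Cr_*^d=C\kappa^{(d+1)/2}.$$
The bound $n$ is trivial. □

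Summing Theorems 3 and 4 over all customers gives the following result.

**Corollary 2.** *Consider a random instance with $d=2$ and $Q\ge K\tau$. The expected number of usable variables and the expected number of allocation variables left by ImplDem are both $\Theta(m\min\{n,\kappa^{3/2}\})$.*

Thus, on these instances, even an exact feasibility test for every single assignment would improve on *ImplDem* by only a constant factor.

## 7 Conclusion

For uniformly random Euclidean instances with closest assignments and $m\ge n$, we determine the order of the least feasible capacity. Once the capacity exceeds it by a large constant factor, the quantity $\min\{n,\kappa^{(d+1)/2}\}$ describes both the number of lost sites an instance can absorb and the number of facilities that can serve a typical customer. Method *ImplDem* attains the latter order although it inspects only one capacity constraint at a time.

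Several questions remain. First, our results are asymptotic and the constants are not optimised, so they give no numerical predictions for benchmark sizes. We do not know whether the threshold has a sharp constant. Second, the proofs use convexity of cells and do not cover perturbed closest assignments, for which Büsing et al. (2024b) observe a much weaker effect of *ImplDem*. Third, rules that use costs may discard feasible solutions, and Theorem 3 does not limit them.

## References

M. Aizenman and J. L. Lebowitz. Metastability effects in bootstrap percolation. *Journal of Physics A*, 21:3801–3813, 1988.

I. Bárány. Sylvester's question: The probability that $n$ points are in convex position. *Annals of Probability*, 27(4):2020–2034, 1999.

I. Bárány. A note on Sylvester's four-point problem. *Studia Scientiarum Mathematicarum Hungarica*, 38:73–77, 2001.

E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17:393–398, 1976.

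K. Q. Brown. Voronoi diagrams from convex hulls. *Information Processing Letters*, 9(5):223–228, 1979.

C. Büsing, T. Gersing, and S. Wrede. Insights into the computational complexity of the single-source capacitated facility location problem with customer preferences. Preprint, Optimization Online, 2024a.

C. Büsing, M. Leitner, and S. Wrede. Cover-based inequalities for the single-source capacitated facility location problem with customer preferences. Preprint, Optimization Online, 2024b.

C. Büsing, F. Engelhardt, and S. Wrede. A combinatorial branch-and-bound algorithm for the capacitated facility location problem under strict customer preferences. Preprint, Optimization Online, 2025.

J. W. Byers, J. Considine, and M. Mitzenmacher. Geometric generalizations of the power of two choices. In *Proceedings of SPAA*, pages 54–63, 2004.

L. Cánovas, S. García, M. Labbé, and A. Marín. A strengthened formulation for the simple plant location problem with order. *Operations Research Letters*, 35(2):141–150, 2007.

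J. Conroy, M. Daneshvaramoli, C. Musco, C. Musco, and J. Spalding-Jamieson. Balanced Voronoi partitions, self-approaching sequences, and applications to efficiently navigable graphs. arXiv:2611.32667, 2026.

K. Dalal. Counting the onion. *Random Structures & Algorithms*, 24(2):155–165, 2004.

J. Gan, W. Suksompong, and A. A. Voudouris. Envy-freeness in house allocation problems. *Mathematical Social Sciences*, 101:104–106, 2019.

J. M. Hammersley. A few seedlings of research. In *Proceedings of the Sixth Berkeley Symposium*, volume 1, pages 345–394, 1972.

P. Hanjoul and D. Peeters. A facility location problem with clients' preference orderings. *Regional Science and Urban Economics*, 17(3):451–473, 1987.

S. Har-Peled. The prophet and the Voronoi diagram. arXiv:2604.23021, 2026.

D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.

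F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience, 1948.

P. Manurangsi and W. Suksompong. Closing gaps in asymptotic fair division. *SIAM Journal on Discrete Mathematics*, 35(2):668–706, 2021.

S. Pradhan, A. Hansen, and B. K. Chakrabarti. Failure processes in elastic fiber bundles. *Reviews of Modern Physics*, 82:499–555, 2010.

M. Raab and A. Steger. "Balls into bins": A simple and tight analysis. In *Proceedings of RANDOM*, LNCS 1518, pages 159–170, 1998.

## Appendix

We supply the two deferred proofs, beginning with overloaded cells of small volume.

*Proof of Lemma 3.* For a simplex $S$ spanned by $d+1$ points, let $S^*$ be its image under the homothety with ratio $-d$ about their mean. Then $S\subseteq S^*$ and $\operatorname{vol}S^*=d^d\operatorname{vol}S$. If $S$ is non-degenerate, $S^*$ consists of the points whose barycentric coordinates are all at most one. Hence, a finite full-dimensional set lies in $S^*$ if $S$ is a largest simplex spanned by its points.

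Let $t\ge Q/4$ be an integer and $0<x\le v$. We count the $t$-sets of customers in $B^+$ whose convex hull has volume at most $x$. Choosing their largest simplex first bounds the expected number by
$$(\lambda\operatorname{vol}B^+)^{d+1}\,\frac{(d^dx\lambda)^{t-d-1}}{(t-d-1)!}\le e^{Q}\Big(\frac{e^{-10}x}{v}\Big)^{Q/5}=e^{-Q}\Big(\frac xv\Big)^{Q/5}.\tag{4}$$
Here we use $\lambda\operatorname{vol}B^+\le CQ^{(d+1)/2}$, $Q\to\infty$, $t-d-1\ge Q/5$ and the value of $\gamma$. We draw two conclusions, each failing with probability at most $n^{-3}$.

(i) Take $t=\lceil Q/4\rceil$ and $x=\sqrt v$. For large $K$, we have $v\ge(\ln n)^{2/(d+1)}$, and (4) is at most $v^{-Q/10}\le n^{-3}$. Thus, every convex set of volume at most $\sqrt v$ contains fewer than $Q/4$ of the customers in $B^+$.

(ii) Take $t=\lceil Q/2\rceil$ and $x=v$. Then there are no $\lceil3\ln n/Q\rceil$ disjoint $t$-sets of this kind. The union $W$ of a maximal disjoint family therefore has at most $3\ln n$ elements.

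Let $V$ be as in the lemma. By maximality, $V$ contains fewer than $Q/2$ customers outside $W$. Hence, $A=V\cap W$ has more than $Q/2$ elements. If $W$ is empty, no such $V$ exists and $\nu$ is arbitrary. Otherwise, let $\nu$ be the distribution of the mean of $d+1$ independent uniform elements of $W$.

Call a simplex *large* if its volume exceeds $d^{-d}\sqrt v$. If $S$ is not large, then $S^*$ contains less than half of $A$ by (i). Draw $s$ independent uniform elements of $A$. Some $d+1$ of the draws span a simplex $S$ such that $S^*$ contains all draws. This also holds if at most $d$ distinct points are drawn. The probability that no $d+1$ draws span a large simplex is therefore at most $\binom s{d+1}2^{-(s-d-1)}$, which is at most $1/2$ for a suitable constant $s$. By the union bound, $d+1$ independent uniform elements of $A$ span a large simplex with probability at least $\frac12\binom s{d+1}^{-1}$.

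Consequently, $d+1$ independent uniform elements of $W$ span a large simplex inside $V$ with probability at least
$$c\,(|A|/|W|)^{d+1}\ge c\,(\ln\ln n)^{-(d+1)}.$$
By affine equivalence with a regular simplex, their mean is then the centre of an ellipsoid of volume $c\sqrt v$ inside $V$. □

It remains to bound the region of implied customers.

*Proof of Lemma 5.* Let $V=V(j,J\setminus J^<_{ij})$, $z=(i+j)/2$ and $w=r^{1/(d+1)}\le r$. Let $T$ be the symmetric linear map that scales the direction $i-j$ by $r$ and its orthogonal complement by $w$. Then $\det T=r^{2d/(d+1)}$.

A facility $p\ne j$ is a *competitor* if $h(p)=|p-i|^2-r^2>0$. We have $|z-p|^2-|z-j|^2=(|p-j|^2+h(p))/2$. Thus, a point $z+Tx\in\Omega$ belongs to $V$ if and only if $x\cdot\xi(p)\le1$ for all competitors, where
$$\xi(p)=\frac{4\,T(p-j)}{|p-j|^2+h(p)}.$$
From $2(p-j)\cdot(i-j)=|p-j|^2-h(p)$, we obtain
$$|\xi(p)|\le2+\frac{4w|p-j|}{|p-j|^2+h(p)}.$$
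Suppose $|\xi(p)|>4t$ for some $t\ge1$, and set $s=2w/t$. Then $|p-j|^2+h(p)<s|p-j|$, so $|p-j|<s$ and $h(p)<s^2$. Hence, $p$ lies in $\mathbb B(j,s)$ and in a shell of thickness $s^2/(2r)$ around $i$. Each sphere around $i$ meets $\mathbb B(j,s)$ in area at most $Cs^{d-1}$. The region therefore has volume at most $Cs^{d+1}/r\le Ct^{-(d+1)}$.

Define $\Pi=\prod_p\max\{1,|\xi(p)|/4\}$, where the product is over all competitors. By independence,
$$\mathbb E[\Pi^d]\le\Big(1+\frac Cn\int_1^\infty t^{d-1}\,t^{-(d+1)}\,\mathrm dt\Big)^{n}\le C.$$
It thus suffices to prove $Y\ge c\det T/\Pi$.

Suppose $d=2$. Since $|\xi(p)|\le4\Pi$, the cell $V$ contains $\mathbb B(z,w/(4\Pi))\cap\Omega$, and hence a disc of radius $cw/\Pi$. It also contains $i$ and $j$. Convexity gives $Y\ge crw/\Pi=c\det T/\Pi$.

Suppose $d\ge3$, and let $\sigma_\alpha$ be the distance of coordinate $z_\alpha$ from $\{0,n^{1/d}\}$. We have $|i_\alpha-j_\alpha|\le2\sigma_\alpha$, and $w\le C\sigma_\alpha$ because $i$ is admissible. Row $\alpha$ of $T$ has norm at most $w+|i_\alpha-j_\alpha|\le C\sigma_\alpha$. Hence, $z+Tx\in\Omega$ whenever $|x|\le c_1$, for a suitable constant $c_1$.

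Among the vectors $\xi(p)$ and the standard unit vectors, choose $\xi_1,\dots,\xi_d$ with the largest absolute determinant $\eta$. By Hadamard's inequality, $1\le\eta\le4^d\Pi$. By Cramer's rule, all the other vectors are combinations of the chosen ones with coefficients in $[-1,1]$. For a small constant $c_2$, every point of
$$\{x:\ |x\cdot\xi_\alpha|\le c_2\text{ for }\alpha=1,\dots,d\}$$
therefore satisfies $|x|\le c_1$ and $x\cdot\xi(p)\le1$ for all competitors. This parallelepiped has volume $(2c_2)^d/\eta$, and its image under $x\mapsto z+Tx$ lies in $V$. Thus, $Y\ge c\det T/\Pi$. □
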